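# Optimal Rates and Exact Risk for the Group Dantzig Selector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Zhang, Jiang and Liu (2010) bounded the squared ℓ₂-error of the group Dantzig selector by $O(sk_0+s\log(dn))$, for $s$ active groups among $d$ groups of size $k_0$, under the condition $\delta_{1.25s}+\theta_{s,1.25s}<1$. We show that with a smaller threshold, at which the true parameter need not be feasible, the same estimator attains the minimax rate $sk_0+s\log(ed/s)$ in expectation. The condition $\delta_s+\theta_{s,s}<1$ suffices, and the bound is finite exactly when the group null space property holds. For groups of arbitrary sizes, we determine the minimax rate over strongly group-sparse vectors and attain it with a weighted selector. When the isometry coefficient tends to zero, we find the worst-case risk with its exact constant. An example shows that the main bound fails for the group Lasso at the same threshold.

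## 1 INTRODUCTION

In many regression problems the predictors come in blocks, such as the levels of a factor, and only a few blocks matter. The group Lasso (Yuan and Lin, 2006) exploits this through a penalty. The group Dantzig selector of Liu et al. (2010), which extends the estimator of Candès and Tao (2007), constrains the correlation of each block with the residual instead. Suppose that $s$ of $d$ groups of size $k_0$ are active and that each block has operator norm at most $\omega$. The main theorem of Liu et al. states that, with probability at least $1-1/n$,

$$\|\widehat\beta-\beta\|_2\le\frac{\sqrt{20}\,\sigma\omega}{1-\delta_{1.25s}-\theta_{s,1.25s}}\Big(\sqrt{sk_0}+\sqrt{2s\log(dn)}\Big),\tag{1}$$

provided the denominator is positive.

Later work has treated the condition, the rate and the constant separately. Cai and Zhang (2013, 2014) found sharp isometry conditions for ungrouped variables, among them $\delta_s+\theta_{s,s}<1$. Block versions of their higher-order conditions appear in Chen and Li (2016) and Ranjan and Vidyasagar (2016). These arguments need $\beta$ to be feasible, which costs the Dantzig selector a factor $\log d$. Ye and Zhang (2010) studied rate minimaxity and smaller thresholds for ungrouped variables, and Bellec et al. (2018) obtained the optimal logarithm for the Lasso and Slope under restricted eigenvalue conditions. For the group Lasso with $m$ active coefficients, Huang and Zhang (2010) and Lounici et al. (2011) obtained the rate $m+s\log d$, which Dedieu (2019) improved to $m+s\log(d/s)$. Exact constants are known for Slope with Gaussian designs (Su and Candès, 2016), for group Slope with orthogonal groups of bounded size (Brzyski et al., 2019), and for ungrouped iterative hard thresholding with vanishing isometry coefficient (Ndaoud, 2020).

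This paper improves all three aspects of (1) for the group Dantzig selector itself. Our contributions are:

(i) A risk bound at thresholds that do not make $\beta$ feasible. It replaces $\log(dn)$ by $\log(ed/s)$ under the Cai–Zhang condition, and remains finite whenever noiseless recovery is possible (Theorem 1).

(ii) Matching upper and lower bounds for arbitrary group sizes. The resulting rate can be far below $m+s\log(d/s)$ (Theorem 2).

(iii) The exact leading constant of the risk for deterministic designs with small isometry coefficient, with no restriction on the group sizes (Theorem 3).

Section 2 fixes notation. Section 3 defines the estimator and constructs a feasible point near $\beta$. Sections 4 to 6 prove the three theorems. Section 7 compares the estimator with the group Lasso, and Section 8 concludes.

## 2 BACKGROUND

We observe $\mathbf y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix and $\epsilon\sim N(0,\sigma^2I_n)$. Put $\Sigma=X^TX$ and $g=X^T\epsilon$. The coordinates are partitioned into $d$ groups of sizes $k_1,\dots,k_d$. We write $v_j$ and $X_j$ for the blocks of a vector $v$ and of $X$. For a set $S$ of groups, $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. Supports are always sets of groups.

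The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and $C$ denotes absolute constants. Given thresholds $\lambda_1,\dots,\lambda_d>0$, let

$$|v|_1=\sum_j\lambda_j\|v_j\|,\qquad |v|_\infty=\max_j\frac{\|v_j\|}{\lambda_j},\qquad\Lambda(S)=\sum_{j\in S}\lambda_j^2 .$$

Let $I_k(t)=\frac12\{t^2-k-k\log(t^2/k)\}$. For $L\ge0$, let $t(k,L)\ge\sqrt k$ solve $I_k(t)=L$. The Chernoff bound gives $\mathbb P(\chi_k>t)\le e^{-I_k(t)}$ for $t\ge\sqrt k$. Since $I_k(\sqrt k)=I_k'(\sqrt k)=0$ and $I_k''\ge1$, we have for $x\ge0$

$$t(k,L)\le\sqrt k+\sqrt{2L},\qquad\mathbb P\big(\chi_k>t(k,L)+x\big)\le e^{-L-x^2/2}.\tag{2}$$

We use two further facts about Gaussian measure.

* **Correlation inequality** (Royen, 2014). If $A_1,\dots,A_d$ are closed, convex and symmetric about the origin, then $\mathbb P(\epsilon\in\bigcap_jA_j)\ge\prod_j\mathbb P(\epsilon\in A_j)$.
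* **Distance inequality** (Maurey, 1991). For every closed set $A$, $\ \mathbb E\exp\{\mathrm{dist}(\epsilon,A)^2/(4\sigma^2)\}\le1/\mathbb P(\epsilon\in A)$.

## 3 THE ESTIMATOR AND ITS FEASIBLE SET

**Definition 1.** (Weighted group Dantzig selector) *The estimator $\widehat\beta$ is any measurable solution of*

$$\min_b\ \sum_j\lambda_j\|b_j\|\quad\text{s.t.}\quad\|X_j^T(\mathbf y-Xb)\|\le\lambda_j\ \text{ for all }j.\tag{3}$$

With equal thresholds this is the estimator of Liu et al. (2010).

**Assumption 1.** *For some $\omega\ge1$, $\|X_j\|\le\omega$ for all $j$.*

**Assumption 2.** *There are $\eta\in(0,1)$, $q_j\in(0,1]$ and $Q\ge\max\{1,\sum_jq_j\}$ such that*
$$(1-\eta)\lambda_j\ge\sigma\omega t_j,\qquad t_j=t\big(k_j,\log(e/q_j)\big).$$

We will take $Q=s$, so $\beta$ may violate many of the constraints in (3). Nevertheless, for every design, a small correction restores feasibility.

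**Proposition 1.** *(a) For every $\xi\in\mathbf R^n$ and $\nu>0$ there is $w$ with $|X^T(\xi-Xw)|_\infty\le\nu$ and $|w|_1\le\|\xi\|^2/(4\nu)$.*

*(b) Under Assumptions 1 and 2 we can write $\epsilon=\epsilon^0+\epsilon^1$, where $|X^T\epsilon^0|_\infty\le1-\eta$ and $Z=\|\epsilon^1\|^2/(4\sigma^2)$ satisfies*
$$\mathbb P(Z>Q/2+x)\le e^{-x}\ \ (x\ge0),\qquad\|Z\|_{L^2}\le2Q.\tag{4}$$
*Moreover, (3) has a feasible point $\beta+w$ with $|w|_1\le\sigma^2Z/\eta$.*

*Proof.* (a) Let $w$ minimize $\frac12\|\xi-Xw\|^2+\nu|w|_1$. The optimality conditions give the first claim, and also $\nu|w|_1=\langle Xw,\xi-Xw\rangle\le\|\xi\|^2/4$.

(b) The set $A=\{z:|X^Tz|_\infty\le1-\eta\}$ is an intersection of $d$ symmetric convex cylinders. Each $\|g_j\|$ is stochastically dominated by $\sigma\omega\chi_{k_j}$. By (2) and the correlation inequality,
$$\mathbb P(\epsilon\in A)\ge\prod_j(1-q_j/e)\ge\prod_j(1-1/e)^{q_j}\ge e^{-Q/2}.$$
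Let $\epsilon^0$ be the projection of $\epsilon$ onto $A$. The distance inequality gives $\mathbb Ee^Z\le e^{Q/2}$. This implies the tail bound, and hence $\|Z\|_{L^2}\le Q/2+\sqrt2\le2Q$.

Apply (a) with $\xi=\epsilon^1$ and $\nu=\eta$. Then $X^T(\mathbf y-X(\beta+w))=X^T\epsilon^0+X^T(\epsilon^1-Xw)$ has $|\cdot|_\infty$-norm at most one. □

Pairing a correlation inequality with a bound on the distance to a convex set is a device from discrepancy theory (Giannopoulos, 1997; Rothvoss, 2017). Here it allows us to use a set $A$ of exponentially small probability.

## 4 ℓ₂-THEORY

Following Rauhut and Ward (2016), we measure the size of a support by $\Lambda$. Fix a budget $M\ge\max_j\lambda_j^2$.

**Definition 2.** (Admissible sets) *A set $S$ is admissible if it is empty or $\Lambda(S\setminus\{j\})<M$ for some $j\in S$. Let $\bar M$ be the maximum of $\Lambda(S)$, and $\|v\|_*$ the maximum of $\|v_S\|$, over admissible sets $S$.*

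Subsets of admissible sets are admissible, as are all sets with $\Lambda(S)\le M$. Also $\bar M<2M$.

**Definition 3.** (Isometry and orthogonality coefficients) *Let $\delta$ be the least number such that $\big|\|Xv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ whenever $v$ has admissible support. Define $\delta'$ in the same way for unions of two admissible sets. Let $\theta$ be the least nonnegative number such that $|\langle Xu,Xv\rangle|\le\theta\|u\|\|v\|$ whenever $u$ and $v$ have disjoint admissible supports.*

We have $\delta,\theta\le\delta'$. If all $\lambda_j=\lambda$ and $M=s\lambda^2$ with $s\le d$, the admissible sets are those with at most $s$ groups. In that case $\bar M=M$, and $(\delta,\theta,\delta')$ are the coefficients $(\delta_s,\theta_{s,s},\delta_{2s})$ of Liu et al.

**Definition 4.** (Stability coefficient) *Let $\Delta(h)=\min_{\Lambda(F)\le M}(|h_{F^c}|_1-|h_F|_1)_+$. Let $K$ be the least constant, possibly infinite, such that*
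$$\|h\|\le K\big(\|\Sigma h\|_*+\Delta(h)/\sqrt M\big)\quad\text{for all }h.\tag{5}$$

By compactness, $K<\infty$ if and only if $|h_F|_1<|h_{F^c}|_1$ for all nonzero $h\in\ker X$ and all $F$ with $\Lambda(F)\le M$. This is the group null space property, which characterizes unique noiseless recovery by minimizing $|\cdot|_1$.

**Theorem 1.** (ℓ₂-bound) *Suppose that Assumptions 1 and 2 hold and $K<\infty$. For every $\beta\in\mathbf R^p$ and every $F$ with $\Lambda(F)\le M$,*
$$\|\widehat\beta-\beta\|_{L^2}\le K\left((2-\eta)\sqrt{\bar M}+\sigma\omega\sqrt Q+\frac{2\sigma^2Q}{\eta\sqrt M}+\frac{2|\beta_{F^c}|_1}{\sqrt M}\right).\tag{6}$$
*For every $x>0$, with probability at least $1-e^{-x}$,*
$$\|\widehat\beta-\beta\|\le K\left((2-\eta)\sqrt{\bar M}+2\sigma\sqrt{(1+\delta)(Q/2+x)}+\frac{\sigma^2(Q/2+x)}{\eta\sqrt M}+\frac{2|\beta_{F^c}|_1}{\sqrt M}\right).\tag{7}$$
*Moreover, $\delta+\theta<1$ implies $K\le\sqrt2/(1-\delta-\theta)$.*

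*Proof.* We begin with two deterministic lemmas. Given $u$, order the groups by decreasing $\|u_j\|/\lambda_j$. Let $T(u)$ be the shortest initial segment with $\Lambda\ge M$, or the set of all groups if there is none. This set is admissible. Define
$$J(u)=\max\Big\{\sum_jx_j\lambda_j\|u_j\|:\ 0\le x_j\le1,\ \sum_jx_j\lambda_j^2\le M\Big\}.$$

**Lemma 1.** *With $T=T(u)$, for all $v$,*
$$M|u_{T^c}|_\infty\le J(u)\le\min\{|u_T|_1,\sqrt M\|u_T\|\},\tag{8}$$
$$|\langle u,v\rangle|\le\|u\|_*\max\{\sqrt M|v|_\infty,\ |v|_1/\sqrt M\},\tag{9}$$
$$\sum_j\|u_j\|\|v_j\|\le\|u\|_*\big(\|v\|+|v|_1/\sqrt M\big).\tag{10}$$

*Proof.* The maximum defining $J$ is a fractional knapsack problem, whose greedy solution is supported on $T$. With Cauchy–Schwarz, this gives the upper bounds in (8). If $T^c$ is nonempty, the greedy solution spends the whole budget on groups with ratio at least $|u_{T^c}|_\infty$. This gives the lower bound.

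For (9), let $v\ne0$ and $a=\max\{|v|_\infty,|v|_1/M\}$. The choice $x_j=\|v_j\|/(a\lambda_j)$ is feasible, so $|\langle u,v\rangle|\le aJ(u)\le a\sqrt M\|u\|_*$.

For (10), bound the sum by $\|u_T\|\|v\|+|u_{T^c}|_\infty|v|_1$ and use (8). □

The next lemma is a weighted block form of the bound of Cai and Zhang (2013).

**Lemma 2.** *If $\delta+\theta<1$, then $K\le\sqrt2/(1-\delta-\theta)$.*

*Proof.* Fix $h\ne0$ and put $T=T(h)$ and $V=\Delta(h)/\sqrt M$. Since $|h_F|_1\le J(h)$ whenever $\Lambda(F)\le M$, we have $|h|_1\le2J(h)+\Delta(h)$. By (8), $|h_{T^c}|_1\le J(h)+\Delta(h)$, and therefore
$$\max\{\sqrt M|h_{T^c}|_\infty,\ |h_{T^c}|_1/\sqrt M\}\le\|h_T\|+V.$$
Because $\|v\|^2\le|v|_\infty|v|_1$, this also gives $\|h_{T^c}\|\le\|h_T\|+V$.

The vector $u=(\Sigma h_T)_{T^c}$ satisfies $\|u\|_*\le\theta\|h_T\|$. By (9),
$$(1-\delta)\|h_T\|^2\le\langle h_T,\Sigma h\rangle-\langle u,h_{T^c}\rangle\le\|h_T\|\big(\|\Sigma h\|_*+\theta\|h_T\|+\theta V\big).$$
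Hence $\|h_T\|\le(\|\Sigma h\|_*+\theta V)/(1-\delta-\theta)$. The claim follows from $\|h\|\le\sqrt2\|h_T\|+V$ and $\sqrt2\,\theta+(1-\delta-\theta)\le\sqrt2$. □

Now let $h=\widehat\beta-\beta$. Proposition 1 gives $|\widehat\beta|_1\le|\beta|_1+\sigma^2Z/\eta$. Applying the triangle inequality on $F$ and on $F^c$, we get
$$\Delta(h)\le2|\beta_{F^c}|_1+\sigma^2Z/\eta.\tag{11}$$
Since $\Sigma h=g-X^T(\mathbf y-X\widehat\beta)$ and $\widehat\beta$ is feasible,
$$\|\Sigma h\|_*\le\sqrt{\bar M}+\|g\|_*.\tag{12}$$
The decomposition of $\epsilon$ gives $\|g\|_*\le(1-\eta)\sqrt{\bar M}+2\sigma\sqrt{(1+\delta)Z}$. Combining this with (4), (5), (11) and (12) proves (7).

For (6) we use the excess noise $W^2=\sum_j(\|g_j\|-\sigma\omega t_j)_+^2$, as Sun and Zhang (2013) did for the Lasso. Integrating (2) gives $\mathbb EW^2\le\sigma^2\omega^2\sum_j2q_j/e\le\sigma^2\omega^2Q$. For every admissible $S$,
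$$\|g_S\|\le\sigma\omega\Big(\sum_{j\in S}t_j^2\Big)^{1/2}+W\le(1-\eta)\sqrt{\bar M}+W.\tag{13}$$
Insert (11)–(13) into (5) and take $L^2$-norms. □

**Corollary 1.** *Suppose that Assumption 1 holds, all groups have size $k_0$, and $\beta$ has at most $s$ nonzero groups, where $1\le s\le d$. Put $t=t(k_0,\log(ed/s))$ and use the common threshold $\lambda=\sigma\omega(t+1)$. If $\delta_s+\theta_{s,s}<1$, then*
$$\|\widehat\beta-\beta\|_{L^2}\le\frac{\sqrt8\,\sigma\omega}{1-\delta_s-\theta_{s,s}}\Big(\sqrt{sk_0}+\sqrt{2s\log(ed/s)}+2\sqrt s\Big).$$

*Proof.* Take $q_j=s/d$, $Q=s$, $\eta=1/(t+1)$ and $M=s\lambda^2$. The right side of (6) is at most $2K\sigma\omega\sqrt s\,(t+2)$. Now use (2) and Lemma 2. □

Compared with (1), the condition is weaker, the leading constant is smaller, the bound holds in expectation, and $\log(dn)$ has become $\log(ed/s)$. For $k_0=1$ and unrestricted column norms, Cai and Zhang (2013) showed that the number 1 in the condition cannot be increased.

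Except for ties, the requirement $K<\infty$ is necessary for each individual design. Suppose that $Xv=0$ and $|v_{F^c}|_1<|v_F|_1$, and let $\beta=Rv_F$. Then $-Rv_{F^c}+X^+\epsilon$ is feasible, where $X^+$ is the pseudoinverse. Hence $|\widehat\beta|_1\le R|v_{F^c}|_1+|X^+\epsilon|_1$, and the risk diverges as $R\to\infty$.

The threshold in Corollary 1 depends on $s$. A change in the constraint removes this dependence.

**Corollary 2.** *Suppose that Assumption 1 holds and all groups have size $k_0$. Let $\widetilde\beta$ minimize $\sum_j\|b_j\|$ subject to*
$$\big\|\big(X^T(\mathbf y-Xb)\big)_S\big\|\le\sigma\omega\sqrt{|S|}\Big(\sqrt{k_0}+2\sqrt{\log(ed/|S|)}+1\Big)\quad\text{for all }S\ne\emptyset.$$
*For every $1\le s\le d$ and every $\beta$ with at most $s$ nonzero groups,*
$$\|\widetilde\beta-\beta\|_{L^2}\le K\sigma\omega\sqrt s\,\big(2\sqrt{k_0}+4\sqrt{\log(ed/s)}+5\big),$$
*where $K$ is the stability coefficient for equal thresholds and $M=s\lambda^2$.*

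*Proof.* We use an exponential moment argument as in Bellec et al. (2018). By (2), the variables $\xi_j=(\|g_j\|/(\sigma\omega)-\sqrt{k_0})_+$ satisfy $\mathbb Ee^{\xi_j^2/4}\le2$. Thus $\sum_je^{\xi_j^2/4}\le ed$ with probability at least $1-2/e>1/4$. On this event, Jensen's inequality gives $\sum_{j\in S}\xi_j^2\le4|S|\log(ed/|S|)$ for all nonempty $S$.

Let $A$ be the set of residuals that satisfy the constraints without the term $+1$. We have shown that $\mathbb P(\epsilon\in A)>1/4$. Repeat Proposition 1(b) with this set, $\lambda_j=\sigma\omega$ and $\nu=1$. We obtain a feasible $\beta+w$ with $|w|_1\le\sigma^2Z$ and $\|Z\|_{L^2}\le\log4+\sqrt2<3$. Hence $\Delta(\widetilde\beta-\beta)\le\sigma^2Z$.

Now apply (5), noting that $K$ does not depend on the common threshold. Bound the residual correlation by the constraints with $|S|=s$, and bound $\|g\|_*$ by the first inequality in (13) with $q_j=s/d$. □

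This program is convex, and its constraints can be checked by sorting the block norms.

## 5 MINIMAX THEORY FOR UNEVEN GROUPS

For arbitrary group sizes we consider the strongly group-sparse vectors of Huang and Zhang (2010). Let
$$\mathcal F=\Big\{F:\ |F|\le s,\ \sum_{j\in F}k_j\le m\Big\},\qquad\psi=m+\log|\mathcal F|,$$
and let $\Theta$ be the set of vectors with support in $\mathcal F$. We discard groups larger than $m$ and assume that some group remains. We then decrease $s$ and $m$ until each bound is attained by some member of $\mathcal F$. This leaves $\mathcal F$ unchanged and ensures that $1\le s\le m$.

The thresholds come from a convex problem in two variables. Let $(\alpha_1,\alpha_2)$ minimize $\alpha_1s+\alpha_2m+\sum_je^{-\alpha_1-\alpha_2k_j}$ over $[0,\infty)^2$. Set
$$L_j=1+\alpha_1+\alpha_2k_j,\qquad\lambda_j=4\sigma\omega\sqrt{k_j+L_j},\qquad M=16\sigma^2\omega^2(m+s+\alpha_1s+\alpha_2m).\tag{14}$$

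**Theorem 2.** (Minimax rate) *Under Assumption 1, with the choice (14) and for all group sizes,*
$$\frac{\sigma^2\psi}{15\,\omega^2}\le\inf_{\widehat b}\sup_{\beta\in\Theta}\mathbb E\|\widehat b-\beta\|^2\le\sup_{\beta\in\Theta}\mathbb E\|\widehat\beta-\beta\|^2\le CK^2\sigma^2\omega^2\psi,$$
*where the infimum is over all estimators.*

*Proof. Upper bound.* Put $q_j=e^{-\alpha_1-\alpha_2k_j}$, so that $L_j=\log(e/q_j)$. The optimality conditions for $(\alpha_1,\alpha_2)$, including complementary slackness, give
$$\sum_jq_j\le s,\qquad\sum_jk_jq_j\le m,\qquad\sum_jq_j\log(1/q_j)=\alpha_1s+\alpha_2m.\tag{15}$$
By (2), Assumption 2 holds with $\eta=1/2$ and $Q=s$. Every $F\in\mathcal F$, including every singleton, has $\Lambda(F)\le M$. Since $\sigma^2\omega^2s\le M$, Theorem 1 bounds the risk by $CK^2M$. The following lemma completes the upper bound.

**Lemma 3.** *We have $\alpha_1s+\alpha_2m\le6\log|\mathcal F|$, and hence $M\le96\sigma^2\omega^2\psi$.*

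*Proof.* Form a random set $S$ by including group $j$ with probability $q_j$, independently over $j$. By (15), its entropy is at least $\alpha_1s+\alpha_2m$.

Pack the elements of $S$ into bins in increasing order, opening a new bin whenever adding the next element would take the current bin outside $\mathcal F$. Give group $j$ the load $1/s+k_j/m$. Any two consecutive bins have total load greater than one. So the number of bins is at most one plus twice the load of $S$, and by (15) its expectation is at most 5.

Listing the bins, followed by the empty set, is a prefix-free code for $S$ over the alphabet $\mathcal F$. Its expected length is at most 6, so the entropy of $S$ is at most $6\log|\mathcal F|$. □

*Lower bound.* Let $\mathcal R$ be the minimax risk. Choose $F\in\mathcal F$ of total size $m$, let $X_F$ be the corresponding submatrix, and put the prior $N(0,\tau^2I_m)$ on its coefficients. The Bayes risk is
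$$\operatorname{tr}\big(\sigma^{-2}X_F^TX_F+\tau^{-2}I\big)^{-1}\ge\frac m{\omega^2/\sigma^2+\tau^{-2}},$$
by the arithmetic–harmonic mean inequality. Letting $\tau\to\infty$ gives $\mathcal R\ge\sigma^2m/\omega^2$.

Next, let $d_k$ be the number of groups of size $k$. The profile $(s_k)$ of a support counts its groups of each size. Profiles in $\mathcal F$ are partitions of integers at most $m$, so there are at most $2^m$ of them. For the most frequent profile, with $N_k=\lfloor d_k/s_k\rfloor$ and sums over $s_k>0$,
$$\log|\mathcal F|\le m\log2+\sum_ks_k\log(ed_k/s_k)\le3m+\sum_ks_k\log N_k.$$
For each $k$, form $s_k$ disjoint batches of $N_k$ groups of size $k$. Choosing at most one group per batch gives a member of $\mathcal F$. Discard the batches with fewer than 16 groups. Their total contribution is at most $s\log16\le3m$, so the sizes $N$ of the remaining batches satisfy $\sum\log N\ge\log|\mathcal F|-6m$.

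Independently in each remaining batch, choose a group uniformly and set its first coordinate to $r$, where $r^2=\sigma^2\log N/(2\omega^2)$. Set all other coordinates to zero. Given the other batches, the mutual information between this choice and $\mathbf y$ is at most $\omega^2r^2/(2\sigma^2)=\frac14\log N$. By Fano's inequality, every rule misidentifies the group with probability at least $1/2$.

The candidates within a batch are at distance $\sqrt2\,r$ from each other, so the batch contributes at least $r^2/4$ to the Bayes risk. Summing gives $\mathcal R\ge\sigma^2(\log|\mathcal F|-6m)/(8\omega^2)$. Finally,
$$\psi=7m+(\log|\mathcal F|-6m)\le15\,\omega^2\mathcal R/\sigma^2.\qquad\square$$

We always have $\psi\le m+s\log(ed/s)$, and the gap can be large. Take $m=s\ge2$, with $s$ groups of size one and $2^s$ groups of size $s$. Then $|\mathcal F|=2^{s+1}$ and $\psi\asymp s$, while $m+s\log(ed/s)\asymp s^2$.

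Bounds of the form "dimension plus log-cardinality" are familiar for combinatorial and greedy methods (Birgé and Massart, 2001; Baraniuk et al., 2010; Huang et al., 2011). Theorem 2 shows that this rate is optimal for every list of group sizes, and that the convex program (3) attains it when $\delta+\theta$ is bounded away from one from below.

Gaussian designs meet this condition with $O(\psi)$ rows. A union of two admissible sets has $\sum(k_j+L_j)\le24\psi$, so there are at most $e^{24\psi}\prod_j(1+e^{-L_j})\le e^{25\psi}$ such unions. The singular values of an $n\times r$ matrix with independent $N(0,1/n)$ entries lie within $(\sqrt r+x)/\sqrt n$ of one, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). For $n\ge C\psi$, a union bound gives $\delta'=O(\sqrt{\psi/n})$ with probability at least $1-2e^{-\psi}$.

## 6 EXACT RISK

Write $\mathcal S_c(v)_j=(1-c\lambda_j/\|v_j\|)_+v_j$ for block soft thresholding. For orthonormal designs, (3) reduces to this operation. We show that it remains close to it under a restricted isometry condition. Bellec and Kuchibhotla (2019) obtained expansions of this kind for penalized estimators with random designs. The objective in (3) has no quadratic term, so our proof uses the curvature of the constraint balls.

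**Theorem 3.** (Exact risk) *Suppose that Assumptions 1 and 2 hold, $\delta'\le\eta/5$ and $\sigma^2\omega^2Q\le\eta^2M$. Let $\Lambda(F)\le M$. For every $\beta$ supported in $F$,*
$$\mathbb E\big\|\widehat\beta-\mathcal S_1(\beta+g)_F\big\|^2\le C\eta M.\tag{16}$$
*Moreover, with the supremum taken over all such $\beta$,*
$$\Big|\sup_\beta\mathbb E\|\widehat\beta-\beta\|^2-\sum_{j\in F}(\lambda_j^2+\sigma^2k_j)\Big|\le C\sqrt\eta\,M.\tag{17}$$

*Proof.* If $u$ has admissible support, then $\|(\Sigma-I)u\|_*\le\delta'\|u\|$. Applying (10) to $\langle(\Sigma-I)u,h\rangle$ and maximizing over unit vectors $u$ of this kind, we get
$$\|(\Sigma-I)h\|_*\le\delta'\big(\|h\|+|h|_1/\sqrt M\big)\quad\text{for all }h.\tag{18}$$
The next lemma adapts the iteration that Candès and Tao (2005) used to construct dual certificates.

**Lemma 4.** *For every $f\in\mathbf R^p$ there is $w$ such that*
$$|f-\Sigma w|_\infty\le\frac{\|f\|_*}{(1-\delta')\sqrt M},\qquad|w|_1\le\frac{\sqrt{2M}\,\|f\|_*}{1-\delta'}.$$

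*Proof.* Put $f^0=f$, $u^i=(f^i)_{T(f^i)}$ and $f^{i+1}=(I-\Sigma)u^i$. Then $\|f^i\|_*\le(\delta')^i\|f\|_*$. For $w=\sum_iu^i$, telescoping gives $f-\Sigma w=\sum_i(f^i-u^i)$. By (8), $|f^i-u^i|_\infty\le\|f^i\|_*/\sqrt M$. By Cauchy–Schwarz, $|u^i|_1\le\sqrt{2M}\|f^i\|_*$. Sum over $i$. □

*Step 1: a nearly optimal feasible point.* With the notation of Proposition 1, let
$$g^0=X^T\epsilon^0,\qquad b=\mathcal S_{1-\eta}(\beta+g^0),\qquad v=b-\beta.$$
Then $b$ and $v$ are supported in $F$, $|g^0-v|_\infty\le1-\eta$, and $\|v\|\le2\sqrt M$.

The vector $f=(\Sigma-I)v$ has $\|f\|_*\le2\delta'\sqrt M$. Since $\delta'\le\eta/5$, Lemma 4 gives $w^1$ with $|f-\Sigma w^1|_\infty\le\eta/2$ and $|w^1|_1\le\eta M$. Proposition 1(a) gives $w^2$ with $|X^T\epsilon^1-\Sigma w^2|_\infty\le\eta/2$ and $|w^2|_1\le2\sigma^2Z/\eta$.

The residual correlation at $b-w^1+w^2$ is
$$(g^0-v)-(f-\Sigma w^1)+(X^T\epsilon^1-\Sigma w^2),$$
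so this point is feasible. Hence
$$|\widehat\beta|_1\le\sum_{j\in F}\lambda_j\big(\|\beta_j+g^0_j\|-\lambda_j\big)_++2\eta M+2\sigma^2Z/\eta.\tag{19}$$

*Step 2: the total slack is small.* Put $h=\widehat\beta-\beta$ and $z=\widehat\beta+X^T(\mathbf y-X\widehat\beta)$. Then $\|z_j-\widehat\beta_j\|\le\lambda_j$ for all $j$, and
$$z=\beta+g^0+\zeta,\qquad\zeta=X^T\epsilon^1-(\Sigma-I)h.$$
Since $K<3$, Theorem 1 gives $\|h\|_{L^2}\le C\sqrt M$. By (11), $|h|_1\le2\sqrt M\|h\|+\sigma^2Z/\eta$. By (4), $\|\sigma^2Z/\eta\|_{L^2}\le2\eta M$ and $\|\epsilon^1\|_{L^2}\le C\eta\sqrt M$. It follows from (18) that both $\|(\Sigma-I)h\|_*$ and $\|\zeta\|_*$ have $L^2$-norm at most $C\eta\sqrt M$.

Define $x_j=\|\widehat\beta_j\|-(\|z_j\|-\lambda_j)_+$ for $j\in F$, and $x_j=\|\widehat\beta_j\|$ otherwise. These numbers are nonnegative. By (19),
$$\sum_j\lambda_jx_j\le\Gamma:=2\eta M+2\sigma^2Z/\eta+\sqrt M\|\zeta\|_*,\qquad\|\Gamma\|_{L^2}\le C\eta M.$$

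*Step 3: from slack to distance.* For $j\in F$ we claim that $\|\widehat\beta_j-\mathcal S_1(z)_j\|^2\le2\lambda_jx_j$. If $\|z_j\|\le\lambda_j$, this holds because $x_j=\|\widehat\beta_j\|\le2\lambda_j$. Otherwise put $u=z_j/\|z_j\|$ and $r=z_j-\widehat\beta_j$. Then $x_j\ge\lambda_j-\langle r,u\rangle$, and
$$\|\widehat\beta_j-\mathcal S_1(z)_j\|^2=\|\lambda_ju-r\|^2\le2\lambda_j^2-2\lambda_j\langle r,u\rangle\le2\lambda_jx_j.$$
Thus $\|\widehat\beta_F-\mathcal S_1(z)_F\|^2\le2\Gamma$.

For $j\notin F$ we have $\|\widehat\beta_j\|\le2\lambda_j+\|\zeta_j\|$. Let $B=\|\widehat\beta_{F^c}\|$. By (10) and $\|\zeta\|_*\le\Gamma/\sqrt M$,
$$B^2\le2\Gamma+\frac{\Gamma}{\sqrt M}\Big(B+\frac\Gamma{\sqrt M}\Big),\qquad\text{so}\qquad B^2\le4\Gamma+\frac{3\Gamma^2}M.$$
Finally, soft thresholding is nonexpansive, so $\|\mathcal S_1(z)_F-\mathcal S_1(\beta+g)_F\|\le\|(\Sigma-I)h\|_*$. Taking expectations in these three bounds proves (16).

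*Step 4: the risk of thresholding.* This computation is standard; see, for example, Donoho et al. (2013). Let $\Pi_j$ be the projection onto the ball of radius $\lambda_j$. Then $\mathcal S_1(\beta+g)_j-\beta_j=g_j-\Pi_j(\beta_j+g_j)$. Monotonicity of $\Pi_j$ gives
$$\mathbb E\langle g_j,\Pi_j(\beta_j+g_j)\rangle=\mathbb E\langle g_j,\Pi_j(\beta_j+g_j)-\Pi_j(\beta_j)\rangle\ge0.$$
The risk in block $j$ is therefore at most $\lambda_j^2+\mathbb E\|g_j\|^2$. By dominated convergence, it tends to this value as $\beta_j\to\infty$ along a ray. Also $\big|\mathbb E\|g_j\|^2-\sigma^2k_j\big|\le\delta'\sigma^2k_j$ and $\sigma^2k_j\le\lambda_j^2$. Now (17) follows from (16) and the triangle inequality in $L^2$. □

**Corollary 3.** *Let all groups have size $k_0$. Suppose that $\delta_{2s}\to0$ and $t=t(k_0,\log(ed/s))\to\infty$. For a suitable common threshold $\lambda=(1+o(1))\sigma t$, the worst-case risk over vectors with at most $s$ nonzero groups is*
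$$(1+o(1))\,\sigma^2s\,(t^2+k_0).$$

*Proof.* Apply Theorem 3 with $\omega^2=1+\delta_{2s}$, $\eta=\max\{5\delta_{2s},1/t\}$, $\lambda=\sigma\omega t/(1-\eta)$, $q_j=s/d$, $Q=s$ and $M=s\lambda^2$. □

If $k_0=o(\log(d/s))$, this risk is asymptotic to $2\sigma^2s\log(d/s)$. That matches the known minimax lower bound for designs with unit columns (see Ndaoud, 2020), applied to one column from each group. In this regime the group Dantzig selector, and in particular the ordinary Dantzig selector, is asymptotically minimax including the constant. If instead $k_0\gg\log(ed/s)$, the risk is asymptotic to $2\sigma^2sk_0$, whereas the square of the bound in (1) is at least $20\sigma^2sk_0$.

## 7 COMPARISON WITH THE GROUP LASSO

The Dantzig selector and the Lasso are often treated as interchangeable. At the threshold of Corollary 1 they are not, however small the fixed isometry coefficient is.

**Proposition 2.** *Let $\sigma=1$, $0<\gamma\le1/8$, $2\le s<d$ and $k_0\ge8/\gamma^2$. There is a design with $X_j^TX_j=I_{k_0}$ for all $j$ and $\delta_{2s}\le2\gamma$ that has the following property. Whenever $\lambda^2\le(1+\gamma^2/4)k_0$, the minimizer of $\frac12\|\mathbf y-Xb\|^2+\lambda\sum_j\|b_j\|$ has worst-case risk at least $\gamma^4(d-s)k_0/576$ over vectors with $s$ nonzero groups.*

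*Proof.* Let $\kappa=\gamma^2/s$. Define the invertible square matrix $X$ by
$$(Xb)_i=b_i+\frac\gamma s\sum_{j>s}b_j\quad(i\le s),\qquad(Xb)_j=\sqrt{1-\kappa}\,b_j\quad(j>s).$$
The diagonal blocks of $\Sigma$ equal $I$. The other blocks are multiples of $I$ with coefficients in $[0,\gamma/s]$. By Gershgorin's theorem, $\delta_{2s}\le2\gamma$.

Fix a unit vector $u$. Let $\beta_i=Ru$ for $i\le s$ and $\beta_j=0$ for $j>s$. Let $b$ be the group Lasso solution and $r=\mathbf y-Xb$. All blocks of $X^Tr$ have norm at most $\lambda$, so for fixed $\epsilon$ the error $b-\beta$ stays bounded as $R\to\infty$. The optimality conditions then give $r_i=\lambda b_i/\|b_i\|\to\lambda u$ for $i\le s$.

For $j>s$,
$$X_j^Tr=\frac\gamma s\sum_{i\le s}r_i+\sqrt{1-\kappa}\,\epsilon_j-(1-\kappa)b_j.$$
Hence $\liminf_R\|b_j\|\ge(V_j-\lambda)_+$, where $V_j=\|\gamma\lambda u+\sqrt{1-\kappa}\,\epsilon_j\|$. The Gaussian Poincaré inequality gives $\operatorname{Var}V_j\le1$, so
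$$(\mathbb EV_j)^2-\lambda^2\ge(1-\gamma^2/2)k_0-(1-\gamma^2)\lambda^2-1\ge\gamma^2k_0/8.$$
Since $\mathbb EV_j+\lambda\le3\sqrt{k_0}$, we get $\mathbb EV_j-\lambda\ge\gamma^2\sqrt{k_0}/24$. Fatou's lemma and Jensen's inequality finish the proof. □

When $k_0\ge C\gamma^{-4}\log(ed/s)$, the threshold of Corollary 1 satisfies the hypothesis of Proposition 2. On this design the group Dantzig selector has risk $O(sk_0)$. For fixed $\gamma$ and $d\ge2s$, the group Lasso with the same threshold is worse by a factor of order at least $d/s$.

## 8 CONCLUSIONS

The analysis of the group Dantzig selector needs only a feasible point close to the truth in the block ℓ₁-norm, and such a point exists for every design. This yields the minimax rate for arbitrary group sizes under the condition $\delta+\theta<1$, and the exact risk when the isometry coefficient is small. Our results assume Gaussian noise of known variance. For uneven groups the thresholds also depend on $(s,m)$, and we leave open whether this dependence can be removed under the same design condition.
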